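\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}
\begin{center}
{\bf ON THE ALMOST EVERYWHERE DIFFERENTIABILITY OF\\ METRIC PROJECTIONS ONTO CONVEX SETS IN NORMED SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The Euclidean metric projection onto a convex set can fail to be directionally differentiable, but only on a null set. We determine when this remains true for other norms on $\R^n$, $n\ge3$. Let the norm be strictly convex and definable in an o-minimal structure, and let $s\ge2$. The projections onto all convex bodies with $C^s$ boundary are differentiable almost everywhere if and only if all but finitely many supporting hyperplanes touch the unit ball to order at most $s+1$. For $s=2$ the same condition governs all closed convex sets. In particular, all projections onto convex sets in $\ell_p^n$, $1<p<\infty$, are differentiable almost everywhere exactly when $p\le3$. For $p>3$ the boundary regularity needed is exactly $C^{p-1}$. We also characterize, among all norms, those for which the projection onto every closed set is differentiable almost everywhere.\\[1ex]
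{\bf AMS subject classifications.} 41A65, 49J52, 52A21, 26B25}

\section{A Smooth Convex Body Adapted to the Norm}

Fix $n\ge3$ and a norm $\|\cdot\|$ on $\R^n$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For a nonempty closed set $\Omega$, put
$$d(x):=\min_{w\in\Omega}\|x-w\|,\qquad \Pi(x):=\{w\in\Omega\;|\;\|x-w\|=d(x)\}.$$
For the Euclidean norm, Kruskal \cite{Kr} and Shapiro \cite{Shap} found convex sets for which $\Pi$ lacks a directional derivative at some point. Akmal, Nam and Veerman \cite{ANV} showed that such a set can have $C^{1,1}$ boundary. A $C^2$ boundary excludes the phenomenon \cite{Hol,FP}, and Asplund \cite{Asp} proved that $\Pi$ is differentiable almost everywhere for every closed set.

Abatzoglou \cite{Abat} extended Asplund's theorem to norms whose square has positive definite Hessian. Zaj\'\i\v cek \cite{Zaj} studied the same question. (As we recall that paper, it settles the planar case and gives a counterexample for a specially built norm in $\R^3$; neither fact is used or claimed here.) In $\ell_p^n$ with $p>2$, Sj\"odin \cite{Sj} proved that the component $\Pi_i$ is differentiable almost everywhere on $\{\Pi_i(x)\ne x_i\}$ and obtained a H\"older estimate on the remaining set. We will see that differentiability can fail there on a set of positive measure, even for convex bodies with $C^2$ boundary. This section constructs the examples. Our main result, Theorem \ref{main}, shows that they are optimal, and Theorem \ref{closed} treats nonconvex sets.

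In Sections 1 and 2 the norm is \emph{strictly convex} and \emph{tame}. Tame means definable in an o-minimal expansion of the real field with exponentiation, such as $\R_{\rm an,exp}$; see \cite{DM}. Three examples will be followed:\\
\hspace*{0.6in} Case $A$: the norm of $\ell_p^n$, where $1<p<\infty$.\\
\hspace*{0.6in} Case $B$: the Schatten $p$-norm on real $a\times a$ matrices, where $a\ge2$ and $1<p<\infty$.\\
\hspace*{0.6in} Case $C$: any norm whose unit sphere is a real-analytic hypersurface.

Fix a real number $s\ge2$. If $s=k+\alpha$ with $k\in\mathbb N$ and $0<\alpha<1$, then $C^s$ means $C^{k,\alpha}_{\rm loc}$. For $\xi\ne0$, let $J(\xi)$ be the point of the unit ball at which $\la\xi,\cdot\ra$ attains its maximum $\|\xi\|_*$.

\begin{Definition}
A vector $\xi\ne0$ has \emph{order at most $q$} if there is $\kappa>0$ such that
$$\|\xi\|_*-\la\xi,z\ra\ge\kappa|z-J(\xi)|^q\quad\mbox{whenever }\|z\|\le1.$$
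The norm satisfies $(O_s)$ if all but finitely many $\xi$ with $|\xi|=1$ have order at most $s+1$.
\end{Definition}

\begin{Lemma}\label{holder}
A vector $\xi\neq0$ has order at most $s+1$ if and only if
$$\omega(\xi):=\sup_{\xi'\ne0,\xi}\frac{|J(\xi')-J(\xi)|}{|\xi'-\xi|^{1/s}}<\infty.$$
\end{Lemma}
\pf Let $z=J(\xi)$. If the order is at most $s+1$ and $z'=J(\xi')$, then
$$\kappa|z'-z|^{s+1}\le\la\xi,z-z'\ra\le\la\xi'-\xi,z'-z\ra,$$
so $\omega(\xi)<\infty$. Conversely, if $\|z'\|\le1$ and $|\zeta|<|\xi|$, then
$$\la\xi+\zeta,z'\ra\le\la\xi+\zeta,J(\xi+\zeta)\ra\le\|\xi\|_*+\la\zeta,z\ra+\omega(\xi)|\zeta|^{1+1/s}.$$
Take $\zeta=\epsilon|z'-z|^{s-1}(z'-z)$ with a small fixed $\epsilon>0$. \qed

\medskip
Fix an integer $m\ge s+2$. The cell decomposition theorem \cite{DM} partitions the domain of a definable map into finitely many connected embedded $C^m$ submanifolds, on each of which the map is $C^m$. Apply it on the Euclidean unit sphere, to $(J,\omega)$ where $\omega<\infty$ and to $J$ where $\omega=\infty$, and extend by homogeneity. This divides $\R^n\setminus\{0\}$ into finitely many cones, called \emph{strata}. Each stratum $S$ is a $C^m$ submanifold, $J|_S$ is $C^m$, and $\omega|_S$ is either finite and continuous or identically $\infty$. By Lemma \ref{holder}, $(O_s)$ says that $\omega$ is finite on every stratum that is not a ray.

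For the rest of this section, suppose that $(O_s)$ fails. Then there is a $C^m$ curve $\gamma_0$ in the Euclidean unit sphere, defined on a compact interval $I$, such that $\gamma_0'\ne0$, $J\circ\gamma_0$ is $C^1$, and $\omega\circ\gamma_0\equiv\infty$. A perturbation of $\gamma_0$ will supply the normals of our convex body.

\begin{Lemma}\label{curve}
There are a $C^s$ curve $\gamma:I\to\R^n\setminus\{0\}$ and a compact set $Q\subset I$ with $|Q|>0$ such that, for every $\theta\in Q$,
$$\gamma(\theta)=\gamma_0(\theta)\quad\mbox{and}\quad\limsup_{\theta'\to\theta}\frac{|J(\gamma(\theta'))-J(\gamma(\theta))|}{|\theta'-\theta|}=\infty.$$
\end{Lemma}
\pf Fix a smooth $\beta:\R\to[0,1]$ supported in $(-1,1)$ with $\beta(0)=1$. Put $Q_0=I$, and suppose that $Q_{k-1}$ is a finite union of closed intervals. Since $J$ is bounded and $\omega\circ\gamma_0\equiv\infty$, each $\tau\in I$ admits arbitrarily small $\zeta\ne0$ with
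$$|J(\gamma_0(\tau)+\zeta)-J(\gamma_0(\tau))|\ge k\ell,\quad\mbox{where }\ell:=8^k|\zeta|^{1/s}\le1/k.$$
By Vitali's theorem, finitely many disjoint intervals $[\tau-\ell,\tau+\ell]\subset Q_{k-1}$ of this kind cover $Q_{k-1}$ up to measure $4^{-k}|I|$. Delete from each the concentric open interval of radius $4^{-k}\ell$, and let $Q_k$ be the union of what is left. Let $g_k$ be the sum, over these intervals, of the functions
$$\theta\mapsto\zeta\,\beta\big(4^k(\theta-\tau)/\ell\big).$$
The $C^s$ norm of each summand is at most a constant times $|\zeta|(4^{-k}\ell)^{-s}=2^{-ks}$. All summands of all the $g_k$ have disjoint supports. Hence $\gamma:=\gamma_0+\sum_kg_k$ is $C^s$, and it does not vanish because $|\zeta|<1$.

The set $Q:=\bigcap_kQ_k$ has measure at least $|I|/3$, and $\gamma=\gamma_0$ on $Q$. At stage $k$, a point $\theta\in Q$ lies in one of the intervals $[\tau-\ell,\tau+\ell]$. There $|J(\gamma(\tau))-J(\gamma(\theta))|\ge(k-M)\ell$, where $M$ is the Lipschitz constant of $J\circ\gamma_0$. \qed

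\begin{Theorem}\label{example}
If $(O_s)$ fails, there is a compact convex body $K$ with $C^s$ boundary whose metric projection fails to be directionally differentiable on a set of positive measure.
\end{Theorem}
\pf Translate the parameter so that $0$ is a density point of $Q$. Then $\xi_0:=\gamma(0)=\gamma_0(0)$ and $e:=\gamma'(0)=\gamma_0'(0)$ are nonzero and orthogonal. Consider the convex function
$$F(y):=\max_{\theta\in I}\big(\la\gamma(\theta),y\ra-\theta^2/2\big).$$
If $\epsilon$ is small and $|y|<3\epsilon$, the maximum is attained at a single point $\Theta(y)$, the solution of $\theta=\la\gamma'(\theta),y\ra$. By the implicit function theorem, $\Theta$ is $C^{s-1}$ and $\nabla\Theta(0)=e$. Since $\nabla F=\gamma\circ\Theta$, the function $F$ is $C^s$ on this ball.

Choose a smooth convex $G\ge0$ that vanishes for $|y|\le\epsilon$ and makes $F+G$ positive for $|y|=2\epsilon$. Put $K:=\{F+G\le0\}$. As $F(0)=0$ and $\nabla F(0)\ne0$, the function $F+G$ takes negative values. Thus $K$ is a convex body with $C^s$ boundary. If $y\in\partial K$ and $|y|<\epsilon$, the outer normal at $y$ is $\gamma(\Theta(y))$. Separating $K$ from the ball of radius $d(x)$ about $x\notin K$ therefore gives
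\begin{equation}\label{ray}
\Pi(x)=y\iff x=y+rJ(\gamma(\Theta(y)))\mbox{ for some }r>0,
\end{equation}
and in that case $r=d(x)$.

The map $\Lambda(y,r):=y+rJ(\gamma_0(\Theta(y)))$ is a $C^1$ diffeomorphism near $(0,0)\in\partial K\times\R$, because $\la\xi_0,J(\xi_0)\ra>0$. Define $\vartheta$ near $0\in\R^n$ by $\vartheta(\Lambda(y,r))=\Theta(y)$. Since $e$ is tangent to $\partial K$ at $0$, we have $\partial_e\vartheta\ge|e|^2/2$ on a small ball about $0$. Let $U$ be the open part of this ball where $r>0$. By \eqref{ray},
\begin{equation}\label{agree}
\Theta(\Pi(x))=\vartheta(x)\quad\mbox{whenever }x\in U\mbox{ and }\vartheta(x)\in Q.
\end{equation}
The function $\vartheta$ is a submersion and $\vartheta(U)$ is a neighborhood of $0$. So the points $x\in U$ for which $\theta:=\vartheta(x)$ is a density point of $Q$ form a set of positive measure.

Fix such an $x$, and let $\theta_k\to\theta$ realize the upper limit in Lemma \ref{curve}. For large $k$ there is $\theta_k'\in Q$ such that $\theta_k$ lies between $\theta$ and $\theta_k'$ and $|\theta_k'-\theta|\le2|\theta_k-\theta|$. We have $\vartheta(x+t_k'e)=\theta_k'$ for some $t_k'=O(|\theta_k-\theta|)$. By \eqref{agree} and the continuity of $\Pi$, some $t_k$ between $0$ and $t_k'$ satisfies $\Theta(\Pi(x+t_ke))=\theta_k$. Then \eqref{ray} yields
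$$J(\gamma(\theta_k))-J(\gamma(\theta))=\frac{x+t_ke-\Pi(x+t_ke)}{d(x+t_ke)}-\frac{x-\Pi(x)}{d(x)}.$$
If $\Pi$ had derivatives at $x$ in both directions $\pm e$, the right side would be $O(|t_k|)=O(|\theta_k-\theta|)$. This contradicts the choice of $\theta_k$. \qed

\section{The Projection onto Convex Sets}

We call $\Pi$ \emph{Lipschitz at $x$} if $\Pi(x)$ is a single point and $|w-\Pi(x)|=O(|x'-x|)$ for $w\in\Pi(x')$ as $x'\to x$. We call it \emph{differentiable at $x$} if, moreover, $w-\Pi(x)-T(x'-x)=o(|x'-x|)$ for some linear map $T$.

\begin{Lemma}\label{step}
For any norm and any closed $\Omega$, if $\Pi$ is Lipschitz at almost every point outside $\Omega$, then it is differentiable almost everywhere.
\end{Lemma}
\pf If $x\in\Omega$ and $w\in\Pi(x')$, then $\|w-x\|\le2\|x'-x\|$. So $\Pi$ is Lipschitz at almost every point. By Stepanov's theorem \cite[3.1.9]{Fed}, an arbitrary map is differentiable at almost every point at which it is Lipschitz. Apply this to a selection of $\Pi$ and to $\operatorname{diam}\Pi(\cdot)$. The latter is nonnegative and vanishes almost everywhere, so its derivative is $0$ almost everywhere. \qed

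\medskip
The gain of one order in $(O_s)$ comes from the next two lemmas. At almost every point where the gradient of a convex function lies on a given manifold, it leaves that manifold one order more slowly than its smoothness suggests.

\begin{Lemma}\label{quad}
Let $f:\R^n\to\R$ be convex and Lipschitz, and let $H\in C^2_c(\R^n)$. For almost every $x$ with $H(\nabla f(x))=0$, the following hold with $\xi=\nabla f(x)$ and $b=\nabla H(\xi)$.

{\rm(i)} $\nabla f(x+tb)=\xi$ for all sufficiently small $|t|$.

{\rm(ii)} $|\xi'-\xi|=O(|x'-x|)$ and $H(\xi')=O(|x'-x|^2)$ for $\xi'\in\partial f(x')$.
\end{Lemma}
\pf Let $E_L$ be the set of $x$ with $|x|\le L$ for which some $\xi\in H^{-1}(0)$ satisfies
$$0\le f(x+w)-f(x)-\la\xi,w\ra\le L|w|^2/2\quad\mbox{for all }w.$$
This set is compact, and $\xi=\nabla f(x)$. By Alexandrov's theorem, $f$ has a second-order expansion almost everywhere. It therefore suffices to treat almost every point of each $E_L$.

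Let $x\in E_L$, $\xi'\in\partial f(x')$ and $\Delta=\xi'-\xi$. For all $w$,
$$f(x')+\la\xi',x+w-x'\ra\le f(x+w)\le f(x')+\la\xi,x+w-x'\ra+L|w|^2/2.$$
The choice $w=\Delta/L$ gives
\begin{equation}\label{coco}
|\Delta|^2\le2L\la\Delta,x'-x\ra,\quad\mbox{hence}\quad|\Delta|\le2L|x'-x|.
\end{equation}
In particular $b(x)$ is Lipschitz on $E_L$. For small $|t|$, the map $\Phi_t(x):=x+tb(x)$ thus has a $2$-Lipschitz inverse. By the compactness of $E_L$,
$$|\{x\in E_L\;|\;\Phi_t(x)\notin E_L\}|\le2^n|\Phi_t(E_L)\setminus E_L|\to0\quad\mbox{as }t\to0.$$
So almost every $x\in E_L$ admits arbitrarily small $t$ of each sign with $x':=x+tb\in E_L$. For such $t$ we have $H(\xi')=H(\xi)=0$, and Taylor's formula gives $|\la\Delta,b\ra|\le M|\Delta|^2$, where $M$ depends only on $H$. By \eqref{coco}, $|\Delta|^2\le2LM|t||\Delta|^2$, which forces $\Delta=0$ for small $t$.

Thus $f$ is affine on a segment $\{x+tb\;|\;|t|\le2t_0\}$. A subgradient at a relative interior point of this segment is also a subgradient at $x$, which proves (i). For arbitrary $x'$, monotonicity of $\partial f$ between $x'$ and $x\pm t_0b$ gives
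$$t_0|\la\Delta,b\ra|\le\la\Delta,x'-x\ra\le2L|x'-x|^2.$$
Since $|H(\xi')|\le|\la\Delta,b\ra|+M|\Delta|^2$, this proves (ii). \qed

\begin{Lemma}\label{high}
Suppose in addition that $f$ is $C^s$ on an open set $U$ and that $H$ is $C^m$. Then, for almost every $x\in U$ with $H(\nabla f(x))=0$,
$$H(\nabla f(x'))=o(|x'-x|^s)\quad\mbox{as }x'\to x.$$
\end{Lemma}
\pf Put $b=\nabla H\circ\nabla f$. For rational $t\ne0$, on the open set where $x$ and $x+tb(x)$ lie in $U$, define
\begin{align*}
\Delta_t(x)&:=\nabla f(x+tb(x))-\nabla f(x),\\
W_t(x)&:=f(x+tb(x))-f(x)-t\la\nabla f(x),b(x)\ra+tH(\nabla f(x)).
\end{align*}
Both are $C^{s-1}$. When $W_t$ is differentiated, the two terms $t(\nabla^2f)b$ cancel. Together with the convexity of $f$, this gives
\begin{equation}\label{W}
\nabla W_t=({\rm Id}+tDb)^{\top}\Delta_t\quad\mbox{and}\quad tH(\nabla f)\le W_t.
\end{equation}
Let $Z_t$ be the set of density points of $\{\Delta_t=0,\ H(\nabla f)=0\}$ that belong to this set, and let $x\in Z_t$. The Taylor polynomial of $\Delta_t$ vanishes at every point of $Z_t$. It follows that $\Delta_t(x')=o(|x'-x|^{s-1})$. For integer $s$ this is Taylor's theorem. Otherwise, use $\Delta_t(x')=O(\dist(x',Z_t)^{s-1})$ and $\dist(x',Z_t)=o(|x'-x|)$.

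Also $W_t(x)=0$, because $f$ is affine between two points with the same gradient. By \eqref{W},
$$tH(\nabla f(x'))\le W_t(x')=o(|x'-x|^s).$$
By Lemma \ref{quad}(i), almost every $x$ under consideration lies in some $Z_t$ with $t>0$ and in some $Z_t$ with $t<0$. The two inequalities together give the result. \qed

\medskip
Near each of its points, a stratum $S$ is the common zero set of functions $H_1,\dots,H_l\in C_c^m$ with $\dist(\cdot,S)\le\sum_i|H_i|$. Hence the estimates of both lemmas hold for $\dist(\cdot,S)$ in place of $H$, at almost every $x$ with $\nabla f(x)\in S$.

\begin{Theorem}\label{main}
For a strictly convex tame norm and a real number $s\ge2$, the following are equivalent.

{\rm(a)} For every convex body with $C^s$ boundary, $\Pi$ is differentiable almost everywhere.

{\rm(b)} For every such body, $\Pi$ is directionally differentiable almost everywhere.

{\rm(c)} The norm satisfies $(O_s)$.

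\noindent For $s=2$ they are also equivalent to:

{\rm(d)} For every nonempty closed convex set, $\Pi$ is differentiable almost everywhere.
\end{Theorem}
\pf Clearly (d)$\Rightarrow$(a)$\Rightarrow$(b), and Theorem \ref{example} gives (b)$\Rightarrow$(c).

Assume (c), and let $K$ be closed and convex. The function $d$ is convex and Lipschitz. If $x\notin K$ and $\xi\in\partial d(x)$, then $\|\xi\|_*\le1$ and $\la\xi,x-\Pi(x)\ra\ge d(x)$. Hence $\|\xi\|_*=1$, the vector $\xi$ is normal to $K$ at $\Pi(x)$, and
\begin{equation}\label{formula}
\Pi(x)=x-d(x)J(\xi).
\end{equation}
Fix a stratum $S$. By Lemma \ref{step}, it suffices to show that $\Pi$ is Lipschitz at almost every $x\notin K$ with $\xi:=\nabla d(x)\in S$.

If $S$ is a ray, it determines $\xi$. The set $\{x\;|\;\xi\in\partial d(x)\}$ is convex, so almost all of its points are interior points. Near these, $d$ is affine, and so is $\Pi$ by \eqref{formula}.

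If $S$ is not a ray, then $\omega$ is locally bounded on $S$. For $\xi'$ near $\xi$, comparison with a point of $S$ nearest to $\xi'$ gives
$$|J(\xi')-J(\xi)|=O\big(|\xi'-\xi|+\dist(\xi',S)^{1/s}\big).$$
By \eqref{formula} and the first estimate of Lemma \ref{quad}(ii), almost every $x$ in question therefore satisfies
\begin{equation}\label{basic}
|\Pi(x')-\Pi(x)|=O\big(|x'-x|+\dist(\xi',S)^{1/s}\big)\quad\mbox{for }\xi'\in\partial d(x'),\ x'\to x.
\end{equation}
If $s=2$, the second estimate of Lemma \ref{quad}(ii) makes the right side $O(|x'-x|)$. This proves (d).

Now let $K$ be a convex body with $C^s$ boundary, translated so that $0$ is an interior point. Its Minkowski functional $f$ is $C^s$ away from $0$. By Lemma \ref{high} and homogeneity,
$$\dist(\nabla f(y'),S)=o(|y'-y|^s)$$
for all $y\in\partial K$ with $\nabla f(y)\in S$, apart from a set $Y$ of such points with surface measure zero. The map $(y,r)\mapsto y+rJ(\nabla f(y))$ is locally Lipschitz on $Y\times(0,\infty)$, because $J|_S$ is $C^1$. So $\Pi^{-1}(Y)$ is a null set.

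Suppose that $\Pi(x)\notin Y$. In \eqref{basic} we have $\xi'=\nabla f(y')/\|\nabla f(y')\|_*$ with $y'=\Pi(x')\to\Pi(x)$. Since $S$ is a cone, we obtain
$$|\Pi(x')-\Pi(x)|\le O(|x'-x|)+o(|\Pi(x')-\Pi(x)|).$$
The last term is absorbed by the left side, and (a) follows. \qed

\begin{Corollary}\label{cases}
In Cases $A$ and $B$, statement {\rm(d)} holds if and only if $p\le3$, and statement {\rm(a)} holds if and only if $s\ge p-1$. In Case $C$, statement {\rm(d)} holds if and only if the Gauss curvature of the unit sphere has only finitely many zeros.
\end{Corollary}
\pf In Case $A$ we have $J(\xi)_i=\operatorname{sgn}(\xi_i)\,(|\xi_i|/\|\xi\|_*)^{1/(p-1)}$. So $\omega$ is finite everywhere if $p\le s+1$. Otherwise it is infinite whenever a coordinate of $\xi$ vanishes, which happens in infinitely many directions since $n\ge3$.

In Case $B$ there is $\kappa>0$ with $\|(z+z')/2\|\le1-\kappa|z-z'|^{\max(2,p)}$ on the unit ball \cite{BCL}. Taking $z'=J(\xi)$ shows that every $\xi$ has order at most $\max(2,p)$. For orthonormal vectors $u,v$, the matrices $z=(1-t^p)^{1/p}uu^\top+tvv^\top$ show that $\xi=uu^\top$ does not have order at most $q$ for any $q<p$.

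In Case $C$ the order is at most $2$ where the Gauss curvature is positive. Where it is zero, some normal section is a convex graph with vanishing second derivative. Its third derivative then vanishes too, so the order is not at most $3$. \qed

\begin{Remark}
Flat pieces in $\partial K$ are unavoidable in Theorem \ref{example}. If a stratum $S$ is not open, the vector $b$ in Lemma \ref{quad}(i) can be taken nonzero and normal to the cone $S$. Then $\la\xi,b\ra=0$, and \eqref{formula} gives $\Pi(x+tb)=\Pi(x)+tb$ for small $t$. So if $\partial K$ contains no segment, $\nabla d$ lies in open strata almost everywhere outside $K$. In that case $\Pi$ is differentiable almost everywhere for every strictly convex tame norm.
\end{Remark}

\section{The Projection onto Closed Sets}

From now on the norm is arbitrary. When $\Omega$ need not be convex, what matters is whether the unit sphere leaves each supporting hyperplane at comparable rates in all directions. Related results for transport costs that are homogeneous with positive definite Hessian appear in \cite{GM}.

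\begin{Definition}
A function $g$ on a Euclidean space is \emph{$j$-isotropic} if
\begin{equation}\label{iso}
g(w)\le g(w')\quad\mbox{whenever }j|w|\le|w'|\le1/j.
\end{equation}
The norm is \emph{isotropic} if, for every unit vector $z$ and every hyperplane $z+T$ supporting the unit ball, the function $w\mapsto\|z+w\|-1$ on $T$ is $j$-isotropic for some $j=j(z,T)\in\mathbb N$.
\end{Definition}

\begin{Lemma}\label{stairs}
If the norm is not isotropic, there is a compact $\Omega$ for which $\Pi$ fails to be Lipschitz at every point of a set of positive measure.
\end{Lemma}
\pf If a supporting hyperplane $z+T$ contains a segment of the unit sphere, let $\Omega$ be a large disk in $T$ centered at $0$. Then $\Pi$ is multivalued near $z$. So we may assume that the norm is strictly convex. Choose $z$ and $T$ such that $c(w):=\|z+w\|-1$ is $j$-isotropic on $T$ for no $j$.

Take $w,w'$ violating \eqref{iso}, and let $P$ be the support function of $D:=\{c\le c(w')\}$ on the Euclidean unit sphere of $T$. Then $\max P/\min P\ge j$. Since $\dim T\ge2$, the derivative of $\log P$ along some great circle is at least $(\log j)/\pi$ at some point $\nu$. A point $v\in D$ with $\la\nu,v\ra=P(\nu)$ then satisfies $\la\nu,v\ra\le\pi|v|/\log j$. Moreover, $\nu$ is a positive multiple of a subgradient of $c$ at $v$ \cite[Corollary 23.7.1]{Roc}. Letting $j\to\infty$, we find $v_k\to0$ and $\eta_k=|\eta_k|\nu_k\in\partial c(v_k)$ with
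$$0<h_k:=\la\nu_k,v_k\ra=o(R_k),\qquad R_k:=|v_k|.$$
Put $\ell_k=\sqrt{h_kR_k}$ and $Y=\{y\in T\;|\;|y|\le2\}$, and define
$$\psi_k(y):=|\eta_k|\int_0^{\la\nu_k,y\ra}\mathbf 1_{\ell_k\mathbb Z+[0,2h_k]},\qquad \mu_k:=\min_{|w|\le R_k/2}\big(c(w)-c(v_k)-\la\eta_k,w-v_k\ra\big)>0.$$
Then $\sup_Y|\psi_k|\to0$. Fix a small $\epsilon>0$. After passing to a subsequence, with $\delta_k:=\epsilon2^{-k}\ell_k$ and $\delta_0:=1$, we have
$$h_k\le2^{-k-6}\delta_k,\qquad 6R_k\le\min_{i<k}\delta_i,\qquad 2\sum_{i>k}\sup_Y|\psi_i|<\mu_k,\qquad\sum_i\sup_Y|\psi_i|\le\tfrac14.$$
Let $\psi=\sum_k\psi_k$. Let $\Omega$ be the union of the closed $\|\cdot\|$-balls with centers $y\in Y$ and radii $\frac12-\psi(y)$. For $q=x+tz$ with $x\in T$ and $1\le t\le2$,
\begin{equation}\label{dist}
d(q)=t-\tfrac12+\min_{y\in Y}\Big(\psi(y)+t\,c\Big(\frac{x-y}t\Big)\Big).
\end{equation}
By strict convexity, each $p\in\Pi(q)$ lies between $q$ and a minimizer $y=x-tw$. Thus $(q-p)/d(q)=(z+w)/\|z+w\|$.

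If $\epsilon$ is small, the set
$$E:=\{x\in T\;|\;|x|\le1,\ \dist(\la\nu_k,x\ra,\ell_k\mathbb Z)\ge\delta_k\mbox{ for all }k\}$$
has positive measure in $T$. Fix $x\in E$ and $t\in[1,2]$. For $y\in Y$ put $a=\la\nu_k,x-y\ra$. If $a\le\delta_k/2$, then $\psi_k(x)\le\psi_k(y)$. If $a>\delta_k/2$, an interval of length $a$ meets at most $5a/\delta_k$ of the intervals defining $\psi_k$. Also $t\,c((x-y)/t)\ge|\eta_k|(a-th_k)\ge|\eta_k|a/2$. In both cases
$$\psi_k(x)-\psi_k(y)\le2^{-k-1}t\,c((x-y)/t).$$
Summing over $k$ shows that $y=x$ is the only minimizer in \eqref{dist}.

Next choose $x'\in T$ with $|x'-x|\le\ell_k$ so that $y:=x'-tv_k$ satisfies $\la\nu_k,y\ra\in\ell_k\mathbb Z$. Let $y'=x'-tw$ with $|w|\le R_k/2$. Both $y$ and $y'$ are within $3R_k$ of $x$, so $\psi_i(y)=\psi_i(y')$ for $i<k$. Furthermore,
$$\psi_k(y')-\psi_k(y)\ge t\min\{\la\eta_k,v_k-w\ra,\la\eta_k,v_k\ra\}\ge t\big(c(v_k)-c(w)+\mu_k\big).$$
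The terms with $i>k$ contribute less than $\mu_k$, so $y'$ is not a minimizer for $x'+tz$. Therefore moving $q$ by at most $\ell_k$ moves $(q-p)/d(q)$ by at least a constant times $R_k$. As $R_k/\ell_k\to\infty$, the projection is not Lipschitz at $x+tz$. \qed

\begin{Lemma}\label{section}
An isotropic norm is strictly convex and smooth. The function $c(v):=\|(v,1)\|$ on $\R^{n-1}$ is then strictly convex and $C^1$, and each function
$$D_v(w):=c(v+w)-c(v)-\la\nabla c(v),w\ra$$
is $j$-isotropic for some $j$.
\end{Lemma}
\pf Suppose that a supporting hyperplane meets the ball in more than one point. Let $z$ be an extreme point of the intersection and $z+w$ another point of it close to $z$. By \eqref{iso}, both $z\pm w/j$ lie in the intersection, a contradiction.

Suppose that the support functionals at $z$ differ on a vector $w_0$. Let $\xi$ be one that maximizes $\la\xi,w_0\ra$, and put $w=w_0-\la\xi,w_0\ra z$. As $t\downarrow0$, we have $\|z+tw\|=1+o(t)$, while $\|z-tw\|\ge1+\kappa t$ for some $\kappa>0$. This contradicts \eqref{iso}.

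Finally, let $Z=(v,1)$, let $T$ be the tangent space to the unit sphere at $Z/\|Z\|$, and put $g(w)=\|Z+w\|-\|Z\|$ on $T$. Write $(w,0)=aZ+Lw$, where $L:\R^{n-1}\to T$ is a linear isomorphism. Then $D_v(w)=(1+a)g(Lw/(1+a))$. For small $w$, convexity places this between $g(Lw/2)$ and $g(2Lw)$, so $D_v$ inherits \eqref{iso} from $g$. \qed

\medskip
In the next two lemmas, $c$ has the properties in Lemma \ref{section}, and $\psi$ is continuous on a compact set $Y\subset\R^{n-1}$. For $t>-1$ put
\begin{equation}\label{HL}
u(x,t):=\min_{y\in Y}\Big(\psi(y)+(1+t)\,c\Big(\frac{x-y}{1+t}\Big)\Big).
\end{equation}
Let $V(x,t)$ be the set of \emph{velocities} $(x-y)/(1+t)$ of the minimizers $y$. Convexity gives
$$u(x+\tau w,t+\tau)\le u(x,t)+\tau c(w)\quad\mbox{for }\tau>0.$$
Hence, if $v\in V(x,t)$, then $u$ grows at the exact rate $c(v)$ along the segment of velocity $v$ that runs from time $-1$ to $(x,t)$. We call such segments \emph{optimal}.

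For $0<\lambda<1$, let $E_\lambda$ be the closed set of $x$ such that $v\in V(x+\lambda v,\lambda)$ for some $v$. For such $x,v$ and $|t|\le\lambda/2$, comparison with the points $(x\pm\lambda v,\pm\lambda)$ gives
\begin{equation}\label{squeeze}
\begin{split}
(\lambda-t)\Big(c(v)-c\Big(v-\frac w{\lambda-t}\Big)\Big)&\le u(x+tv+w,t)-u(x,0)-tc(v)\\
&\le(\lambda+t)\Big(c\Big(v+\frac w{\lambda+t}\Big)-c(v)\Big).
\end{split}
\end{equation}
So $u(\cdot,0)$ is differentiable at $x$ with gradient $\nabla c(v)$. By \eqref{HL}, this gradient equals $\nabla c(v')$ for every $v'\in V(x,0)$. Thus $V(x,0)$ is a single point $v(x)$, and by compactness $V(x',t')\to v(x)$ as $(x',t')\to(x,0)$.

The next proof uses an approximation argument from optimal transport; see \cite{Car}.

\begin{Lemma}\label{extend}
Almost every $x\in\R^{n-1}$ belongs to some $E_\lambda$.
\end{Lemma}
\pf Let $B$ be a closed ball. The set $B_\lambda:=\{x-\lambda v\;|\;x\in B,\ v\in V(x,\lambda)\}$ is compact and contained in $E_\lambda$. If $Y$ is finite, $B_\lambda$ is the union of the images of closed sets covering $B$ under the maps $x\mapsto(x+\lambda y)/(1+\lambda)$, $y\in Y$. These images are disjoint, since a point of $E_\lambda$ has only one minimizer. Hence $|B_\lambda|\ge(1+\lambda)^{1-n}|B|$.

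The same bound holds for any $Y$, because every neighborhood of $B_\lambda$ contains the corresponding set for a sufficiently fine finite net of $Y$. Since $B_\lambda$ lies within distance $O(\lambda)$ of $B$, it follows that $|B\setminus E_\lambda|\to0$ as $\lambda\to0$. \qed

\begin{Lemma}\label{lip}
For almost every $x$, we have $|v'-v(x)|=O(|x'-x|+|t'|)$ for $v'\in V(x',t')$.
\end{Lemma}
\pf The set $Z_j$ of $v$ for which $D_v$ is $j$-isotropic is closed, and so is $E:=\{x\in E_\lambda\;|\;v(x)\in Z_j\}$. Countably many such sets cover almost all of $\R^{n-1}$, so it suffices to treat a density point $x_0$ of $E$. With $v_0=v(x_0)$, replace $c$ by $D_{v_0}$ and $u$ by
$$u(x_0+x+tv_0,t)-u(x_0,0)-tc(v_0)-\la\nabla c(v_0),x\ra.$$
This preserves the setting and arranges that $x_0=v_0=0$, $u(0,0)=0$ and $c\ge c(0)=0$.

Let $\sigma(r):=\max_{|w|=r}c(w)/r$. This function is nondecreasing, and $c$ is $2\sigma(2r)$-Lipschitz on $\{|w|\le r\}$. By \eqref{squeeze}, for $y\in E$ and $|t|\le\lambda/2$,
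\begin{equation}\label{mod}
|u(x,t)-u(y,0)|\le2\sigma\big(4|v(y)|+4|x-y|/\lambda\big)\,\big(|x-y|+2|t||v(y)|\big).
\end{equation}
Suppose that the conclusion fails. Then there are $v_k\in V(x_k,t_k)$ and $r_k>0$ with
$$|x_k|+|t_k|\le r_k=o(|v_k|),\qquad v_k\to0.$$

\emph{Step 1: $c$ is nearly a cone at some intermediate scale.} Put $b_k=|v_k|/j$ and $\sigma_k=\sigma(b_k)$. Since $0\in Z_j$, we have $c(v_k)\ge b_k\sigma_k$. Apply \eqref{mod} with $y=0$ at both ends of the optimal segment of velocity $v_k$ and duration $r_k/|v_k|$ ending at $(x_k,t_k)$. The result is
$$\sigma_k\le6j\,\sigma(8r_k/\lambda).$$
A subsequence of the convex functions $c(b_kw)/(b_k\sigma_k)$ therefore converges locally uniformly on $\{|w|<1\}$ to a function $\bar c$ with $0\le\bar c(w)\le|w|$ and $\max_{|w|=\rho}\bar c\ge\rho/(6j)$. The function $N(w):=\lim_{\epsilon\downarrow0}\bar c(\epsilon w)/\epsilon$ is sublinear, nonnegative and not identically zero. Taking $a_k=\epsilon_kb_k$ with $\epsilon_k\to0$ slowly enough, we get
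\begin{equation}\label{cone}
r_k=o(a_k),\qquad a_k=o(b_k),\qquad\frac{c(a_kw)}{a_k\sigma_k}\to N(w)\mbox{ locally uniformly on }\R^{n-1}.
\end{equation}

\emph{Step 2: $Z_j$ has a gap at that scale.} Suppose that $w_k\in Z_j$ and $|w_k|\le a_k$. Along a subsequence, $w_k/a_k\to\bar w$ and $\nabla c(w_k)/\sigma_k\to\eta$. The function
$$g(w):=N(\bar w+w)-N(\bar w)-\la\eta,w\ra$$
is nonnegative and satisfies $g(w)\le g(w')$ whenever $j|w|\le|w'|$. Since $g(\tau\bar w)$ is linear in $\tau\ge-1$, it vanishes there. If $\bar w\ne0$, this forces $g\equiv0$, hence $N\equiv0$. So $\bar w=0$.

Fix a unit vector $e_0$ with $\kappa:=N(e_0)/(2j)>0$. Averaging over $w=\pm|w'|e_0/j$ shows that $\eta$ belongs to the closed convex set
$$\Xi:=\{\eta\;|\;\la\eta,w'\ra\le N(w')-\kappa|w'|\mbox{ for all }w'\}.$$
We have shown that
\begin{equation}\label{gap}
\sup\big\{|w|/a_k+\dist(\nabla c(w)/\sigma_k,\Xi)\;\big|\;w\in Z_j,\ |w|\le a_k\big\}\to0.
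\end{equation}

\emph{Step 3: rescaling $u$.} Let $\rho_k>0$ be the smaller of $2r_k$ and the distance from $0$ to $\{y\in E\;|\;|v(y)|\ge a_k\}$. Put
$$U_k(x,t):=\frac{u(\rho_kx,\rho_kt/a_k)}{\rho_k\sigma_k},\qquad G_k:=\{y\;|\;|y|<1,\ \rho_ky\in E\}.$$
By \eqref{mod} and \eqref{gap}, for large $k$, $y\in G_k$ and $|x|,|t|\le2$,
\begin{equation}\label{U}
|U_k(x,t)-U_k(y,0)|\le2|x-y|+o(1)|t|.
\end{equation}
Extend $U_k(\cdot,0)$ from $G_k$ to a $2$-Lipschitz function on the closed unit ball $B$. Along a subsequence, these extensions converge uniformly to a function $\Psi$. Their gradients equal $\nabla c(v(\rho_ky))/\sigma_k$ almost everywhere on $G_k$, and $|B\setminus G_k|\to0$. By \eqref{gap} and weak convergence, $\nabla\Psi\in\Xi$ almost everywhere. Therefore
\begin{equation}\label{Psi}
\Psi(q)-\Psi(p)\le N(q-p)-\kappa|q-p|\quad\mbox{for }p,q\in B.
\end{equation}

\emph{Step 4: a fast optimal segment.} Along a subsequence, one of two cases occurs. If $\rho_k=2r_k$, take the optimal segment of velocity $w_k:=v_k$ ending at $(x_k,t_k)$. If $\rho_k<2r_k$, take $y_k\in E$ with $|y_k|=\rho_k$ and $|v(y_k)|\ge a_k$, and the optimal segment of velocity $w_k:=v(y_k)$ passing through $(y_k,0)$. In both cases $|w_k|\ge a_k$.

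Let $(p_k,\theta_k)$ be the chosen point in the coordinates of $U_k$. Then $\theta_k\to0$, and we may assume that $p_k\to p$ and $e_k:=w_k/|w_k|\to e$. In the first case $|p|\le1/2$, and we put $\iota=-1$. In the second case choose $\iota=\pm1$ with $\iota\la p,e\ra\le0$. Either way, for small $\tau>0$ there is $q\in B$ with $|p+\iota\tau e-q|\le\tau^2$. Optimality and convexity give
$$\iota\Big(U_k\Big(p_k+\iota\tau e_k,\ \theta_k+\frac{\iota\tau a_k}{|w_k|}\Big)-U_k(p_k,\theta_k)\Big)=\frac{\tau c(w_k)}{|w_k|\sigma_k}\ge\frac{\tau c(a_ke_k)}{a_k\sigma_k}.$$
Approximate $p$ and $q$ by points of $G_k$ and let $k\to\infty$. By \eqref{cone}, \eqref{U} and \eqref{Psi},
$$\tau N(e)\le\iota(\Psi(q)-\Psi(p))+2\tau^2\le\tau(N(e)-\kappa)+O(\tau^2).$$
This is false for small $\tau$. \qed

\begin{Theorem}\label{closed}
For a norm on $\R^n$, $n\ge3$, the metric projection onto every nonempty closed set is differentiable almost everywhere if and only if the norm is isotropic. In $\ell_p^n$, $1<p<\infty$, this happens if and only if $p=2$.
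\end{Theorem}
\pf Necessity is Lemma \ref{stairs}. Assume that the norm is isotropic, and let $d$ be differentiable at $q_0\notin\Omega$. Every $w\in\Pi(q_0)$ satisfies $\la\nabla d(q_0),q_0-w\ra=d(q_0)$, so $\Pi(q_0)$ is a single point by strict convexity.

Choose coordinates $(x,t)\in\R^{n-1}\times\R$ in which $t$ is positive at $q_0$ and negative at $\Pi(q_0)$, and let $c$ be as in Lemma \ref{section}. For $q=(x,t)$ in a small ball $U$ about $q_0$, every segment from $q$ to a point $w\in\Pi(q)$ crosses $\{t=0\}$ inside a fixed compact set $Y$. Hence
$$d(x,t)=\min_{y\in Y}\Big(d(y,0)+t\,c\Big(\frac{x-y}t\Big)\Big)\quad\mbox{on }U,$$
and $w=q-d(q)(v,1)/c(v)$, where $v$ is the velocity of a minimizer.

After a dilation and a shift of $t$, Lemma \ref{lip} applies to each horizontal slice of $U$. So $\Pi$ is Lipschitz at almost every point of each slice. The points at which $\Pi$ is Lipschitz form an $F_\sigma$ set, and by Fubini's theorem they fill almost all of $U$. Countably many such balls cover almost all of $\R^n\setminus\Omega$, and Lemma \ref{step} gives the first assertion.

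The Euclidean norm is isotropic. In $\ell_p^n$, take $z=2^{-1/p}(1,1,0,\dots,0)$. Then $\|z+tw\|-1$ is comparable to $t^2$ for $w=(1,-1,0,\dots,0)$ and to $|t|^p$ for $w=(0,0,1,0,\dots,0)$. So \eqref{iso} fails unless $p=2$. \qed

\begin{Remark}
For $p\in(1,3]\setminus\{2\}$, almost everywhere differentiability in $\ell_p^n$ thus holds for all closed convex sets but not for all closed sets. Theorem \ref{closed} covers every norm, whereas Theorem \ref{main} uses tameness to produce the strata. We do not know a criterion for convex sets that is valid for every norm.
\end{Remark}

\end{document}
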